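# The Complexity of Iterated Filtering for Shorter Path Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Resource Constrained Shortest Path Problem is a conjunction of shorter path constraints, and solvers simplify it by filtering these constraints in turn until nothing changes. One constraint can be filtered in near-linear time. We ask how hard it is to reach the common fixpoint of two, on graphs with $n$ nodes, $m$ edges and polynomially bounded non-negative integer costs. For straight-line programs with arbitrary monotone real operations, we settle the question on acyclic graphs up to logarithmic factors: one constraint takes $O(m)$ operations, two can require $\Omega(m^2/\log^4 m)$, and $O(m^2)$ suffice. Under the $k$-Cycle Hypothesis, no algorithm runs in time $O(m^{2-\varepsilon})$, even if it may remove more infeasible edges than the fixpoint does. Membership in the fixpoint is P-complete already for 0/1 costs. On the positive side, we compute the fixpoint in time $O(mg+n\log n)$ when costs are positive and the bounds exceed the shortest-path values by at most $g$, and in time $\tilde O(n^{5/3})$ on simple planar graphs.

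**Keywords:** constrained shortest paths, problem reduction, relaxed consistency, propagation fixpoints, lower bounds

## 1 Introduction

The Resource Constrained Shortest Path Problem asks for a path that respects a bound on its cost and a bound on each of several resources. Aneja et al. [5] simplify it by deleting the edges that lie on no path within one of these bounds. An edge deleted for its resource consumption may have been on the cheapest route to another edge, which can then be deleted for its cost. Dumitrescu and Boland [12] therefore repeat the reduction until it has no effect. Lagrangian bounds give further tests of the same kind [6, 16].

Sellmann [28] compared such reductions by their filtering power and running time. He modeled each bound as a *shorter path constraint*, introduced relaxed $L_1$-consistency for it, and showed that the necessary deletions take time $O(m+n\log n)$. His analysis concerns one constraint and leaves the repetition to the surrounding solver. The obvious bound for the whole process is larger by a factor of $m$, and we know of no better bound and no hardness result for it.

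We ask whether this factor is necessary. An algorithm need not imitate the repetition: it could compute the outcome directly, or compute any correct reduction that is at least as strong. We show that, with two constraints, neither freedom gives a truly subquadratic algorithm. This holds unconditionally for monotone straight-line programs, and under the $k$-Cycle Hypothesis for general algorithms. We then show that small gaps and planarity do help.

Propagation fixpoints have been studied for other constraints. Arc-consistency is P-complete [20], lower bounds on the speed of its propagation are known [7], and bound propagation on integers written in binary is NP-hard [10]. Monotone circuits were used in [8] to rule out decompositions of global constraints. Our gadgets draw on lower bounds for shortest paths under edge updates [1, 24, 27]. There, the updates are part of the input. Here, the instance is static and the two constraints have to generate the deletions themselves.

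In Section 2, we define the fixpoint and the models of computation. Section 3 bounds the complexity of all filters that are at least as strong as the fixpoint, and Section 4 gives sharper bounds for the fixpoint itself. In Section 5, we develop the two algorithms.

## 2 Definitions and General Observations

An *instance* consists of a directed or undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges, a source $v_1$, a sink $v_n$, cost functions $c^1,\dots,c^K$ and bounds $B^1,\dots,B^K$. Costs and bounds are non-negative integers, polynomially bounded in $m$. Parallel edges are allowed unless we say that $G$ is simple.

A simple path from $v_1$ to $v_n$ is *feasible* iff its $c^i$-cost is less than $B^i$ for all $i$. The *gap* of the instance is $\max_i\,(B^i-d^i)$, where $d^i$ is the $c^i$-distance from $v_1$ to $v_n$ in $G$. As in [28], $pos(Y)\subseteq E$ is the set of edges that may still be used. We call them *available*.

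### 2.1 The Core

**Definition 1.** *Let $H\subseteq E$ and $e\in H$.*

- *A $c^i$-witness for $e$ in $H$ is a walk from $v_1$ to $v_n$ in $H$ that uses $e$ and has $c^i$-cost less than $B^i$.*
- *$H$ is stable iff every edge of $H$ has a $c^i$-witness in $H$ for every $i$.*
- *The core is the union of all stable subsets of $pos(Y)$.*

A cheapest witness consists of $e$ and two simple paths, so it is a 2-admissible path in the sense of [28]. Stability is therefore the condition that relaxed $L_1$-consistency imposes on $pos(Y)$, with witnesses taken in the current graph. Required edges do not enter this condition. They can be found by one further call per constraint, and we disregard them.

A union of stable sets is stable, so the core is stable. An edge that lacks a witness in a superset of the core is not in the core. Hence iterated filtering ends in the core, whatever the order of deletions, and takes time $O(Km(m+n\log n))$. The edges of a feasible path form a stable set.

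The number of calls can indeed be linear. Take three nodes $v_1,x,v_n$ and $B^1=B^2=m+1$. For $1\le h\le m$, add an arc $(v_1,x)$ with costs $(h,m-h)$ if $h$ is odd, and an arc $(x,v_n)$ with costs $(m-h,h)$ if $h$ is even. Arc $h$ has both witnesses iff the other side has an arc of larger index and an arc of smaller index. No path is feasible, but a call removes only the smallest or largest remaining index, so at least $m/2$ calls are needed. This example defeats only the obvious algorithm, and we want bounds that apply more widely.

### 2.2 Filters and Models of Computation

**Definition 2.** *A dominating filter maps $pos(Y)$ to a subset of the core that contains every feasible path in $pos(Y)$.*

Computing the core is a dominating filter. So is iterated filtering combined with any other correct deletion rule, such as Lagrangian bounds.

**Definition 3.** *A monotone program is a sequence of instructions $y:=\varphi(z,z')$. Here $z$ and $z'$ are inputs, real constants or earlier results, and $\varphi:\mathbb R^2\to\mathbb R$ is any function that is non-decreasing in both arguments.*

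These are the monotone real circuits of [18, 25]. For filtering, the instance is fixed and the program may depend on it arbitrarily. The inputs are the indicators $x_e\in\{0,1\}$ of $pos(Y)$, and the outputs are the indicators of the filtered set.

The model contains the usual algorithms on directed acyclic graphs (DAGs).

- **One constraint.** Store negated distances. Relaxing an arc $e=(u,v)$ computes $a_u-c_e-B(1-x_e)$ and takes a maximum, and the test for a witness is a threshold. This needs $O(m)$ instructions.
- **The core.** Repeating this $m$ times for each constraint needs $O(Km^2)$ instructions.
- **Dynamic programming** [19]. Let $K=2$ and let the gap be $g$. Replace $c^1$ by its reduced costs with respect to the distances from $v_1$ in $G$. For every node $v$ and every $0\le j<g$, compute the least $c^2$-cost of a path from $v_1$ to $v$, and of one from $v$ to $v_n$, with reduced cost at most $j$. Combining these values at each arc identifies exactly the arcs of feasible paths. This dominating filter needs $O(mg)$ instructions.

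Monotone programs cannot branch. For general algorithms, we use the following conjecture [4, 24].

**$k$-Cycle Hypothesis.** *For every $\varepsilon>0$ there is a $k$ such that no word-RAM algorithm detects a cycle of length $k$ in a directed graph with $m$ arcs in time $O(m^{2-\varepsilon})$.*

All our hard instances are DAGs. Subdividing arcs makes them simple and at most doubles $m$. The next lemma transfers the bounds to positive costs and undirected graphs.

**Lemma 1.** *An instance on a DAG can be given positive costs, without increasing a positive gap, so that its stable sets and feasible paths stay the same even when the directions of the arcs are ignored.*

**Proof:** Number the nodes topologically by $\pi$, and let $C=\max_iB^i$. Add $C(\pi(v)-\pi(u))$ to every cost of the arc $(u,v)$, and add $C(\pi(v_n)-\pi(v_1))$ to every bound. A directed path from $v_1$ to $v_n$ gains exactly as much as the bounds. A walk that uses an arc backwards gains at least $2C$ more, and so violates every bound. □

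## 3 Lower Bounds for Dominating Filters

**Theorem 1.** *Let $K=2$ and $\varepsilon>0$. The following statements hold on DAGs and on undirected graphs, even for positive costs.*

1. *There is a constant $c$ such that, for all large $m$ and all $2\le g\le m^{1-\varepsilon}$, some instance with at most $m$ edges and gap at most $g$ requires $\Omega(mg/\log^c m)$ instructions from every monotone program for a dominating filter.*
2. *Let $0<\gamma\le1$. Under the $k$-Cycle Hypothesis, no dominating filter runs in time $O(m^{1+\gamma-\varepsilon})$ on all instances with gap at most $m^\gamma$.*

Thus, on DAGs and in this range of gaps, the worst case for matching iterated filtering is essentially as expensive as solving the problem by dynamic programming. The proof needs two lemmas. The first gives instances on which iterated filtering decides feasibility.

**Lemma 2.** *Let $D$ be a DAG with designated nodes $a_1,\dots,a_q$ and $b_1,\dots,b_q$. Give its arcs the costs $(0,0)$. Add new nodes $v_1,v_n$, arcs $(v_1,a_i)$ with costs $(i,q-i)$, and arcs $(b_j,v_n)$ with costs $(q-j,j)$. Set $B^1=B^2=q+1$. If the new arcs are available, then a dominating filter returns an arc leaving $v_1$ iff $D$ has an available path from $a_i$ to $b_i$ for some $i$.*

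**Proof:** A path through $(v_1,a_i)$ and $(b_j,v_n)$ has costs $(q+i-j,\;q-i+j)$. It meets the first bound iff $i\le j$, and the second iff $j\le i$. So a path from $a_i$ to $b_i$ extends to a feasible path, which the filter must keep.

Conversely, suppose that the core is not empty. Let $h$ be the least index such that $(v_1,a_h)$ or $(b_h,v_n)$ lies in the core. In the first case, the $c^2$-witness of $(v_1,a_h)$ in the core ends with an arc $(b_j,v_n)$ with $j\le h$, so $j=h$. In the second case, the $c^1$-witness of $(b_h,v_n)$ starts with an arc $(v_1,a_i)$ with $i\le h$, so $i=h$. Either way, there is an available path from $a_h$ to $b_h$. □

The second lemma is due to Alon and Boppana [2] for Boolean operations, following Razborov [26]. Their method was extended to real operations in [18, 25]. We include a proof because we need the exact exponent.

**Lemma 3.** *Fix $k\ge3$. A monotone program that reads the edge indicators of a graph on $N$ nodes, and outputs 1 if it has a $k$-clique and 0 otherwise, has $\Omega(N^k/\log^kN)$ instructions.*

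**Proof:** We may assume that $N$ is large and that there are at most $N^k$ instructions. Let $\chi$ be a uniformly random coloring of the nodes with $k-1$ colors, and let $G_\chi$ join all pairs of different colors. Call a node set *small* if it has fewer than $k$ elements, and *proper* if $\chi$ is injective on it. Put $p=(k-1)^{-(k-1)}$ and $\delta=N^{-3k}$. A small set is proper with probability at least $p$, even conditioned on any injective coloring of a subset of it.

For each value $y$ of the program, we define numbers $\hat y(U)$ for all small sets $U$. For a coloring $\chi$ and a $k$-set $Q$, we then put

$$\tilde y(\chi)=\max\{\hat y(U)\mid U\text{ small and proper}\},\qquad \tilde y(Q)=\max\{\hat y(U)\mid U\subsetneq Q\}.$$

For a constant, $\hat y$ is that constant. For the input of an edge $\{u,v\}$, let $\hat y(U)$ be 1 if $u,v\in U$, and 0 otherwise. In both cases, $\tilde y$ gives the true value on $G_\chi$ and on the graph that consists of the clique $Q$. For an instruction $y:=\varphi(z,z')$, put $\psi(\chi)=\varphi(\tilde z(\chi),\tilde z'(\chi))$, and let $\hat y(U)$ be the largest $\theta$ with

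$$\Pr[\,U\text{ is proper and }\psi(\chi)<\theta\,]\le\delta .$$

This maximum exists because $\psi$ takes finitely many values and $p>\delta$.

*Colorings.* With probability at least $1-N^{2k}\delta$, we have $\tilde y(\chi)\le\psi(\chi)$ at every instruction. By induction and monotonicity, $\tilde y(\chi)$ is then at most the value of $y$ on $G_\chi$, for every $y$. The output is 0 on $G_\chi$, and $p>N^{2k}\delta$. Hence the output has $\hat y(U)\le0$ for all small $U$.

*Cliques.* Say that $Q$ is *lost* at $y:=\varphi(z,z')$ if $\tilde y(Q)<\varphi(\tilde z(Q),\tilde z'(Q))$. If $Q$ were never lost, induction would give $\tilde y(Q)\ge1$ at the output. So every $k$-set is lost somewhere.

Choose $r=O(\log N)$ with $(1-p)^r\le\delta/2$. We claim that at most $k!(2r)^k$ sets are lost at one instruction. Otherwise, by the sunflower lemma [13], there are $2r+1$ lost sets whose pairwise intersections all equal one small set $C$. Among them, mark $r$ sets with the largest values of $\tilde z$ and $r$ sets with the largest values of $\tilde z'$. Let $Q_0$ be an unmarked one.

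Each of the first $r$ marked sets contains a small set $U$ with $\hat z(U)\ge\tilde z(Q_0)$. These sets $U$ are disjoint outside $C$. Given any injective coloring of $C$, the probability that none of them is proper is therefore at most $(1-p)^r$. The same holds for $z'$. Consequently,

$$\Pr[\,C\text{ is proper and }\psi(\chi)<\varphi(\tilde z(Q_0),\tilde z'(Q_0))\,]\le\delta .$$

This gives $\tilde y(Q_0)\ge\hat y(C)\ge\varphi(\tilde z(Q_0),\tilde z'(Q_0))$, a contradiction. The number of instructions is thus at least $\binom Nk/(k!(2r)^k)$. □

**Proof of Theorem 1:** By Lemma 1, it suffices to consider DAGs with non-negative costs. Note that the instance of Lemma 2 has gap at most $q+1$.

For Statement 1, fix $w\ge2$ with $w>1/\varepsilon$, and put $k=2w-1$. We use the encoding of cliques as cycles from [23]. The graph $D$ has $k+1$ layers, each a copy of $\{1,\dots,N\}^{w-1}$. For every tuple $(x_1,\dots,x_w)$, it has an arc from $(x_1,\dots,x_{w-1})$ in each layer to $(x_2,\dots,x_w)$ in the next. Given a graph $\Gamma$ on $N$ nodes, make this arc available iff $x_1,\dots,x_w$ are pairwise adjacent in $\Gamma$. This takes $O(N^w)$ instructions. We choose $N$ so that $m=\Theta(N^w)$, and then $g\le N^{w-1}$ for large $m$.

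Pair each node of the first layer with its copy in the last layer. An available path between such a pair is a cyclic sequence of $k$ nodes of $\Gamma$ in which any $w$ consecutive ones are pairwise adjacent. Any two positions have cyclic distance at most $w-1$. So such a path exists iff $\Gamma$ has a $k$-clique.

Divide the $N^{w-1}$ pairs into $O(N^{w-1}/g)$ groups of at most $g-1$ pairs, and apply Lemma 2 to each group. If every resulting instance has a dominating filter with $T$ instructions, we detect $k$-cliques with $O(TN^{w-1}/g+N^w)$ instructions. Lemma 3 gives $T=\Omega(gN^w/\log^kN)$.

For Statement 2, fix $k$ and take a directed graph with $m$ arcs and no isolated nodes. Color-coding [3] yields $O(\log m)$ colorings with colors $0,\dots,k-1$ such that every $k$-cycle has its colors in cyclic order under one of them. For each coloring, keep the arcs that lead from a color to the next one modulo $k$. Split each node of color 0 into a source $a_i$ and a sink $b_i$. The result is a DAG whose paths from $a_i$ to $b_i$ are $k$-cycles.

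Divide the pairs into $O(m^{1-\gamma})$ groups of at most $m^\gamma-1$ pairs, and apply Lemma 2, padding each instance to $\Theta(m)$ arcs. The assumed filter detects $k$-cycles in time $O(m^{2-\varepsilon}\log m)$ for every fixed $k$, contradicting the hypothesis. □

## 4 Lower Bounds for the Core

If the core itself must be computed, the bounds become sharper.

**Theorem 2.** *Let $K=2$. On DAGs and on undirected graphs, there are instances on which every monotone program for the core needs*

1. *$\Omega(m^2/\log^4m)$ instructions, where parallel edges are allowed and $n=O(\sqrt m)$;*
2. *$\Omega(n^{3/2}/\log^3n)$ instructions, where the graph is simple and planar.*

By subdivision, the first bound also holds for simple graphs, without the condition on $n$.

### 4.1 Simulating a Sequence of Deletions

We show that two constraints can execute any prescribed sequence of deletions and distance tests. A *timed DAG* has a source $s$ and a sink $t$, and every node lies on a path from $s$ to $t$. Each arc $e$ has an integer weight $\omega(e)\ge0$ and an expiry time $\tau(e)\in\{1,\dots,q\}$. Each time $i\in\{1,\dots,q\}$ has an integer threshold $\theta_i\ge1$.

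Given a set of available arcs and a set of available times, time $i$ *succeeds* if it is available and there is a path from $s$ to $t$ of weight less than $\theta_i$ whose arcs are available and satisfy $\tau(e)\ge i$.

**Lemma 4.** *From a timed DAG with $m$ arcs and polynomially bounded weights and thresholds, we can build an instance with $K=2$, one more node and $2m+q+1$ arcs, with the following property. Each time $i$ has a clock arc, which is available iff $i$ is, and the core contains a clock arc iff some time succeeds. The construction preserves acyclicity and planarity.*

**Proof:** Let $L$ be the largest weight or threshold, and put $C=nL+1$. Add a node $v_1$, and set $v_n=t$, $B^1=C$ and $B^2=q+1$. The arcs are as follows.

- Every arc $e$ of the timed DAG has costs $(\omega(e),\,q-\tau(e))$ and keeps its availability.
- Every such arc has a parallel *twin* with costs $(L,0)$, which is always available.
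- The clock arc of time $i$ leads from $v_1$ to $s$ and has costs $(C-\theta_i,\,i)$.
- One more arc $f=(v_1,s)$ has costs $(0,q)$ and is always available.

Suppose that time $i$ succeeds. Let $H$ consist of its clock arc, the arc $f$, all twins, and all available arcs $e$ with $\tau(e)\ge i$. Using twins, every arc of $H$ other than the clock arc lies on a path that starts with $f$. Such a path has $c^1$-cost less than $C$. The clock arc has a $c^1$-witness because $i$ succeeds.

An arc $e$ of the timed DAG in $H$, completed by the clock arc and twins, has $c^2$-cost $i+q-\tau(e)\le q$. The other arcs of $H$ lie on paths made of one arc $(v_1,s)$ and twins, whose $c^2$-cost is at most $q$. So $H$ is stable.

Conversely, let $i$ be the least time whose clock arc is in the core. Every arc of the core that leaves $v_1$ has $c^2$-cost at least $i$. Hence every arc $e$ of the timed DAG in the core satisfies $i+q-\tau(e)\le q$, that is, $\tau(e)\ge i$. The $c^1$-witness of the clock arc continues from $s$ with a path of weight less than $\theta_i\le L$. This path contains no twin, so time $i$ succeeds. □

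**Proof of Theorem 2:** Let $\Gamma$ be a graph on $\{1,\dots,N\}$. In both constructions the times are $\langle a,b\rangle=(a-1)N+b$ for $1\le a,b\le N$, and time $\langle a,b\rangle$ is available iff $a$ and $b$ are adjacent. Unless stated otherwise, an arc has weight 0, expires at time $N^2$, and is always available. An arc that expires at time $a'N$ can be used at time $\langle a,b\rangle$ iff $a'\ge a$.

*Statement 1.* We adapt the 4-clique construction of [27]. Between $s$ and $t$, take six layers, each a copy of $\{1,\dots,N\}$.

- For each $(a,b)$, add an arc from $s$ to node $b$ of layer 1, and an arc from node $b$ of layer 6 to $t$. Both have weight and expiry time $\langle a,b\rangle$.
- Join layers 1 and 2, layers 3 and 4, and layers 5 and 6 completely. The arc from $x$ to $y$ is available iff $x$ and $y$ are adjacent in $\Gamma$.
- For each $(a,x)$, add an arc between the copies of $x$ in layers 2 and 3, and one between its copies in layers 4 and 5. Both have weight $a$, expire at time $aN$, and are available iff $a$ and $x$ are adjacent.

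Put $\theta_{\langle a,b\rangle}=2\langle a,b\rangle+2a+1$. At time $\langle a,b\rangle$, a path stays below this threshold iff its first and last arcs belong to $(a,b)$ and its other two weighted arcs have weight $a$. Its nodes then spell $b,x,x,y,y,b$, and availability says that $a,b,x,y$ form a clique.

So some time succeeds iff $\Gamma$ has a 4-clique. The instance of Lemma 4 has $O(N)$ nodes and $\Theta(N^2)$ arcs. A program for its core, followed by a maximum over the clock arcs, detects 4-cliques. Lemmas 3 and 1 give the claim.

*Statement 2.* We use two grids, following [1]. Put $Z=3N(N+1)$. For all $1\le b,x\le N$, the upper grid has

- a right arc from $(b,x-1)$ to $(b,x)$ of weight $3b$;
- a down arc from $(b,x)$ to $(b+1,x)$;
- a diagonal arc from $(b,x-1)$ to $(b+1,x)$ of weight $3b-1$, available iff $b$ and $x$ are adjacent.

A path from $(b,0)$ to $(N+1,x)$ changes column $x$ times. It uses at most one diagonal from row $b$, and each change of column from a later row weighs at least $3b+2$. Its weight is therefore at least $3bx-1$, and this value can be attained iff $b$ and $x$ are adjacent.

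The lower grid has left arcs from $(b,x)'$ to $(b,x-1)'$ of weight $3(N+1-b)$, and down arcs from $(b,x)'$ to $(b+1,x)'$ for $b<N$. The distance from $(1,x)'$ to $(b,0)'$ is $3(N+1-b)x$.

For each $(a,x)$, add an arc from $(N+1,x)$ to $(1,x)'$ of weight $Za+3(N+1)(N-x)$. It expires at time $aN$ and is available iff $a$ and $x$ are adjacent. For each $(a,b)$, add arcs from $s$ to $(b,0)$ and from $(b,0)'$ to $t$, with weight $Z\langle a,b\rangle$ and expiry time $\langle a,b\rangle$. With $s$ and $t$ drawn to the left of the grids, the graph is planar.

Put $\theta_{\langle a,b\rangle}=Z(2\langle a,b\rangle+a+1)$. At time $\langle a,b\rangle$, a path below this threshold must start and end with the arcs of $(a,b)$, and must cross between the grids on the arc of some $(a,x)$. Apart from $Z(2\langle a,b\rangle+a)$, it then weighs at least

$$(3bx-1)+3(N+1)(N-x)+3(N+1-b)x=Z-1 .$$

Equality can be attained iff $b$ and $x$ are adjacent. So some time succeeds iff $\Gamma$ has a triangle. After applying Lemma 4 and subdividing the arcs, we have a simple planar instance with $\Theta(N^2)$ nodes. Lemmas 3 and 1 finish the proof. □

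Both reductions take time $O(N^2)$. Computing the core in time $O(m^{2-\varepsilon})$ with $n=O(\sqrt m)$, or in time $O(n^{3/2-\varepsilon})$ on planar graphs, would therefore beat exhaustive search for 4-cliques or triangles by a polynomial factor.

### 4.2 Parallel Complexity

**Theorem 3.** *Deciding whether an edge belongs to the core is P-complete, even on DAGs with $K=2$, costs in $\{0,1\}$ and $B^1=B^2=2$. It is also P-complete on undirected graphs with $K=2$ and gap at most 2.*

**Proof:** We reduce from the monotone circuit value problem [17]. Each gate becomes a node with an arc of costs $(0,0)$ to $v_n$. Its incoming arcs are as follows.

- An input of value 1 has arcs of costs $(0,1)$ and $(1,0)$ from $v_1$. An input of value 0 has only the latter.
- An AND gate has an arc of costs $(0,1)$ from its first argument and one of costs $(1,0)$ from its second.
- An OR gate has arcs of costs $(0,1)$ from both arguments and one of costs $(1,0)$ from $v_1$.

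A *test arc* of costs $(1,1)$ leads from the output gate to $v_n$. All arcs are available. Call a node *true in $H$* if both of its distances from $v_1$ in $H$ are 0.

Let $H$ be induced by $v_1$, $v_n$ and the gates of value 1. By induction, these gates are true in $H$. Every arc of $H$ thus lies on a path of cost at most 1 for each cost function, and $H$ is stable. If the output is 1, then $H$ contains the test arc.

Conversely, let $H$ be stable. If a gate has $c^1$-distance 0, it is reached by an arc of costs $(0,1)$ whose tail has $c^1$-distance 0. The $c^2$-witness of this arc shows that the tail also has $c^2$-distance 0, so the tail is true. Symmetrically, a gate of $c^2$-distance 0 is reached by an arc of costs $(1,0)$ with a true tail. By induction, every gate that is true in $H$ has value 1. If $H$ contains the test arc, its two witnesses show that the output gate is true.

The undirected case follows from Lemma 1. □

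In contrast, for fixed $K$ on DAGs, deciding whether an arc lies on a feasible path is in NL, since one can guess the path and keep $K$ counters. Unless $\mathrm P=\mathrm{NC}$, the strongest dominating filter has a polylogarithmic-time parallel algorithm on DAGs, and the weakest one does not.

## 5 Computing the Core

We treat an undirected edge as two opposite arcs that are removed together. Let $H$ be the current edge set. For one constraint, whose index we omit, let $\alpha(v)$ be the distance from $v_1$ to $v$ in $H$, and $\beta(v)$ the distance from $v$ to $v_n$. An edge has no witness iff each of its arcs $(u,v)$ satisfies $\alpha(u)+c_{uv}+\beta(v)\ge B$.

### 5.1 Small Gaps

Assume that all costs are positive and that the gap is at most $g$, where $g\ge1$. We follow Even and Shiloach [14]. For every constraint, we keep labels $a_v\le\alpha(v)$ and $b_v\le\beta(v)$, initially equal to the distances. We apply the first applicable rule until none applies.

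1. If $a_v+b_v\ge B$ for some constraint, remove all edges at $v$.
2. If, for some constraint, every arc $(u,v)$ of an edge satisfies $a_u+c_{uv}+b_v\ge B$, remove that edge.
3. If $v\ne v_1$ is not isolated and no remaining arc $(u,v)$ satisfies $a_u+c_{uv}\le a_v$, increase $a_v$ by 1. Treat $b_v$ symmetrically.

Rule 3 preserves $a_v\le\alpha(v)$, because the last arc $(u,v)$ of a shortest path gives $\alpha(v)\ge a_u+c_{uv}>a_v$. The same holds for $b_v$. Hence no edge of the core is removed.

At termination, every non-isolated node $v\ne v_1$ has an incoming arc with $a_u+c_{uv}\le a_v$. Since costs are positive, following these arcs backwards leads to $v_1$, so $a_v=\alpha(v)$. Likewise $b_v=\beta(v)$. As Rule 2 does not apply, $H$ is stable and equals the core.

Initially $a_v+b_v\ge B-g$. By Rule 1, the labels of $v$ are therefore increased at most $g$ times per constraint. For each label, we count the arcs that prevent Rule 3. After an increase, one scan of the arcs at $v$ updates the counts and checks the rules. This proves

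**Theorem 4.** *On directed or undirected graphs with positive costs and gap at most $g\ge1$, the core can be computed in time $O(K(mg+n\log n))$.*

For $K=2$ and $g=m^\gamma$ with $0<\gamma\le1$, Theorem 1 shows that the exponent is optimal under the $k$-Cycle Hypothesis.

### 5.2 Planar Graphs

Now let $G$ be simple and planar, with non-negative costs and no restriction on the gap. We replace each node by a directed cycle of zero cost that follows the embedding. This makes the degrees bounded and leaves $O(n)$ nodes. The auxiliary arcs are never tested or removed. To remove an edge, we raise each cost $c^i$ of its arcs to at least $B^i$.

We use the standard combination of $r$-divisions [22], multiple-source shortest paths [21] and dense distance graphs [15]. The notation $\tilde O$ hides factors polylogarithmic in $n$.

**Lemma 5** ([15, 21, 22]). *For $r\le n$, the arcs of a planar graph of bounded degree can be partitioned into $O(n/r)$ pieces with $O(r)$ nodes each. Each piece has $O(\sqrt r)$ boundary nodes, which include its nodes shared with other pieces and any occurrence of $v_1$ or $v_n$. For non-negative costs, after $\tilde O(n)$ preprocessing, we can*

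- *change the cost of an arc in time $\tilde O(r)$;*
- *find the distance $d_R$ inside a piece $R$ from a boundary node to any node of $R$, or in the opposite direction, in time $\tilde O(1)$;*
- *compute $\alpha(b)$ and $\beta(b)$ for all boundary nodes $b$ in time $\tilde O(n/\sqrt r)$.*

This structure lets us test a given edge. It does not tell us which edge has lost its witness, and we cannot afford to test them all after every removal. We combine two devices: the splitting of slack used in distributed monitoring [11], and the support pointers used for arc-consistency [9]. We describe them for one constraint.

**Splitting the slack.** Let $e=(u,v)$ be an arc of the piece $R$. By considering the last boundary node on a shortest path, we get

$$\alpha(u)=\min\{\alpha(b)+d_R(b,u)\mid b\text{ a boundary node of }R\},$$

and symmetrically for $\beta(v)$. So the slack $\sigma=B-\alpha(u)-c_e-\beta(v)$ can be evaluated in time $\tilde O(\sqrt r)$.

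If $\sigma\le0$, the arc has failed this constraint for good. An edge is queued for removal when all its arcs have failed the same constraint. If $\sigma>0$, we set two thresholds,

$$\theta=\alpha(u)+\lceil\sigma/2\rceil,\qquad\theta'=\beta(v)+\lceil\sigma/2\rceil .$$

As long as $\alpha(u)<\theta$ and $\beta(v)<\theta'$, the slack has fallen by at most $2(\lceil\sigma/2\rceil-1)<\sigma$ and remains positive. When a threshold is reached, the slack is at most $\sigma/2$. We then discard both thresholds and evaluate the arc again. Each arc thus receives $O(\log n)$ thresholds in total.

**Watching a threshold.** Fix an order of the boundary nodes of $R$. The threshold $\theta$ points to the first one with $\alpha(b)+d_R(b,u)<\theta$. Both summands can only grow, so the pointer moves only forwards. It runs off the end exactly when $\alpha(u)\ge\theta$.

Every boundary node $b$ keeps the thresholds that point to it in a heap, with keys $\theta-d_R(b,u)$. A pointer must move iff its key is at most $\alpha(b)$. The thresholds $\theta'$ are handled symmetrically.

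**Removing an edge.** We first evaluate all arcs. While the queue is not empty, we remove one of its edges and do the following for every constraint.

1. Update the structure of Lemma 5, and recompute the keys of the $O(r)$ thresholds in the pieces that contain the arcs of the edge.
2. Recompute $\alpha$ and $\beta$ at all boundary nodes.
3. At each boundary node, extract the pointers that must move. Advance them, and evaluate again the arcs whose pointers run off the end.

Only edges without a witness are removed. When the queue is empty, every remaining edge has an arc of positive slack for each constraint. The result is therefore the core.

Per constraint, a removal costs $\tilde O(r+n/\sqrt r)$, apart from moving pointers and evaluating arcs. These two tasks cost $\tilde O(\sqrt r)$ per threshold over its whole lifetime. There are $O(n)$ removals and $O(n\log n)$ thresholds. Choosing $r=n^{2/3}$ gives

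**Theorem 5.** *On simple planar graphs, directed or undirected, with polynomially bounded non-negative integer costs, the core can be computed in time $\tilde O(Kn^{5/3})$.*

## 6 Conclusion

Table 1 collects the results for two constraints. One shorter path constraint is filtered in near-linear time, but a second one makes the common fixpoint essentially quadratic. This is unconditional for monotone programs and rests on the $k$-Cycle Hypothesis for general algorithms. Filtering more strongly does not avoid the barrier, whereas small gaps and planarity do.

| Instances | Upper bound for the core | Lower bound, monotone programs | Lower bound, general algorithms |
|---|---|---|---|
| arbitrary | time $O(m(m+n\log n))$; $O(m^2)$ instructions on DAGs | $\Omega(m^2/\log^4m)$ | no time $O(m^{2-\varepsilon})$ (†, ‡); P-complete |
| gap $g$, positive costs | time $O(mg+n\log n)$ | $\Omega(mg/\mathrm{polylog}\,m)$ for $2\le g\le m^{1-\varepsilon}$ (†) | no time $O(m^{1-\varepsilon}g)$ for $g=m^\gamma$, $0<\gamma\le1$ (†, ‡) |
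| simple planar | time $\tilde O(n^{5/3})$ | $\Omega(n^{3/2}/\log^3n)$ | as hard as triangle detection on $\Theta(\sqrt n)$ nodes |

**Table 1.** Bounds for $K=2$. Entries marked † hold for every dominating filter. Entries marked ‡ assume the $k$-Cycle Hypothesis.

Two questions remain open. For planar graphs, we do not know whether the exponent $5/3$ can be improved. For graphs with $m=\Theta(n^2)$, the bound of Theorem 2 applies only to the core itself, so a stronger filter for two constraints might be polynomially cheaper there.
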